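\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\title{Parallel local approximation MCMC without smoothness:\\ convergence, sharp rates, and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local approximation MCMC replaces an expensive log-posterior by fits to stored evaluations, which parallel chains can share. Conrad, Davis, Marzouk, Pillai and Smith proved that each such chain converges, assuming a compact state space, a $C^\infty$ target bounded away from zero, a constant refinement probability, and a check on the geometry of each fit. We strengthen their theorem in two ways. First, for an arbitrary measurable target and with no geometric check, a chain converges in total variation if and only if it is tight. For locally bounded log-densities and stable fits, any nonsummable refinement probabilities suffice. Second, for $s$-H\"older log-densities on a convex body in $\R^d$, the error of each chain is $O(m^{-s/d})$ after a geometric transient, where $m$ is the sum of the refinement probabilities over all chains and past steps. This rate is sharp for the algorithm and gives a linear parallel speedup. Both results allow proposals built from a delayed copy of the approximation. Finally, we disprove the conjecture that parallel chains converge whenever a single chain does.
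\end{abstract}

\section{Introduction}

When each evaluation of a posterior density requires solving a differential equation, these evaluations dominate the cost of Markov chain Monte Carlo (MCMC). A fixed surrogate removes that cost and leaves a bias. Local approximation MCMC, introduced by Conrad, Marzouk, Pillai and Smith \cite{CMPS}, instead fits a polynomial to the nearest stored evaluations and keeps adding evaluations as the chain runs. That paper proves convergence for smooth targets, either on a compact space or under a Gaussian envelope condition.

Conrad, Davis, Marzouk, Pillai and Smith \cite{CDMPS} let $n$ chains share their evaluations. Their Theorem~1 states that each chain converges in total variation under six conditions:
\begin{enumerate}
\item the state space is compact;
\item the target and a fixed proposal have $C^\infty$ densities bounded away from zero;
\item the probability of a random refinement is constant;
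\item the log-posterior is approximated by quadratic interpolation;
\item refinement evaluates the current or proposed point itself, in place of the space-filling rule used in practice;
\item a fit whose points are not well poised triggers a refinement.
\end{enumerate}
Their Theorems~2 and~3 treat proposals that use derivatives of the fit. These results give no rate, and so do not show that sharing helps. The authors also conjecture that, even outside these conditions, the parallel algorithm converges whenever the single-chain algorithm does. The strongest later result we know is that of Davis, Marzouk, Smith and Pillai \cite{DMSP}. For one chain with a modified refinement rule, they bound the mean squared error after $T$ steps by $O(T^{-1}\log^3T)$. They allow unbounded domains, and assume geometric ergodicity and a deterministic bound on the surrogate error along the run.

We first show that convergence does not depend on smoothness (Theorem~\ref{thm:main}). With conditions 3 and 5 retained, the target may be any positive measurable density, the fit may have any degree, the poisedness check may be dropped, and compactness may be replaced by tightness, which is necessary. Other cases of the theorem remove conditions 3 and 5. A simple safeguard guarantees tightness without any tail assumption.

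Second, we quantify the benefit of sharing (Theorem~\ref{thm:rate}). On a convex body we obtain the sharp total variation rate, with constants independent of $n$. We also obtain mean squared error $O(1/T)$ with no logarithmic factor, and a central limit theorem with the variance of the exact chain. The required accuracy of the surrogate is proved from the refinement rule.

Finally, we show that the conjecture of \cite{CDMPS} is false (Theorem~\ref{thm:counter}). In our example, conditions 3--6 hold and a single chain converges from every starting point, but convergence fails for every $n\ge2$.

Several of our tools are standard. Comparison with an exact chain over a finite window is used in \cite{RR,CMPS}, its quantitative form in \cite{Mit}, and the Poisson equation in \cite{AM}. That nearest neighbor rules can learn measurable functions goes back to \cite{Stone,Dev} for independent designs. Dasgupta and So \cite{DS} prove it for dependent designs in which every point is labeled. Here only selected points are evaluated, the regression weights can be unbounded, and a bad fit can trap the chain that generates the design.

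Section~\ref{sec:review} sets out the algorithm, Section~\ref{sec:parallel} states the three theorems, and Section~\ref{sec:proposal} treats approximated proposals. Formal conventions and proofs are in the appendices.

\section{Review of the algorithm}\label{sec:review}

Let $\Theta\subseteq\R^d$ be a Borel set with Lebesgue measure $|\Theta|>0$. Let $g:\Theta\to\R$ be the unnormalized log-posterior, a Borel function with $Z=\int_\Theta e^g<\infty$. The target is $\pi=e^g/Z$. We write $B(y,r)$ for the closed ball, $\Theta_M=\Theta\cap B(0,M)$, $\cL(X)$ for the law of $X$, and $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$.

Let $\cS\subset\Theta$ be a finite set on which $g$ is known. Fix $N\ge1$, let $z_1,\dots,z_N$ be the points of $\cS$ nearest to $y$, and let $R_\cS(y)=\max_j|z_j-y|$. The local approximation is $\tilde g_\cS(y)=g(y)$ for $y\in\cS$, and otherwise
\begin{equation}\label{eq:fit}
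\tilde g_\cS(y)=\sum_{j=1}^N w_j(z_1-y,\dots,z_N-y)\,g(z_j).
\end{equation}
The weights are real Borel functions that sum to one and are unchanged when all arguments are multiplied by the same positive number. Polynomial interpolation and least squares of any degree have this form, if the nearest value is used when the linear system is singular.

The algorithm is \emph{$\Lambda$-stable} if every value it uses is exact or has $\sum_j|w_j|\le\Lambda$, where $\Lambda\ge1$. The \emph{poisedness check} ensures this with $\Lambda=N\lambda$. It evaluates $g(y)$ unless the neighbors are $\lambda$-poised, meaning that their Lagrange polynomials are at most $\lambda$ in absolute value on $B(y,R_\cS(y))$ \cite{CSV}.

To \emph{refine near $y$} is to evaluate $g$ at a point and add that point to $\cS$. The \emph{pointwise rule} adds $y$. The \emph{space-filling rule} adds a point of $\Theta\cap B(y,R_\cS(y))$ farthest from $\cS$. We consider the latter only when $\Theta$ is a convex body, that is, compact and convex with nonempty interior.

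Let $\cS_t$ be the shared set at the start of round $t\ge0$, and let $\beta_t\in[0,1)$. In that round, each chain $i\in\{1,\dots,n\}$ updates its state $X=X_t^{(i)}$ as follows.
\begin{description}
\item[Step 1.] Draw $Y=Y_t^{(i)}$ from a density $Q(X,\cdot)$, where $Q=Q_t^{(i)}$.
\item[Step 2.] Toss a coin with heads probability $\beta_t$ until the first tail. At each head, choose $X$ or $Y$ with equal probabilities and refine near it.
\item[Step 3.] Optionally make further evaluations by any rule, such as cross validation or the poisedness check.
\item[Step 4.] With the available set $\cS$, draw $U$ uniformly from $(0,1)$ and move to $Y$ if
\[
U\le\tilde\alpha=\min\Big\{1,\;e^{\tilde g_\cS(Y)-\tilde g_\cS(X)}\frac{Q(Y,X)}{Q(X,Y)}\Big\}.
\]
\end{description}
Let $\alpha$ be the same expression with $g$ in place of $\tilde g_\cS$. The chain makes a \emph{wrong decision} if exactly one of $U\le\alpha$ and $U\le\tilde\alpha$ holds. We put
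\[
b_t=\sum_{u<t}\beta_u,\qquad m_t=1+nb_t .
\]

\section{Parallel MCMC with a shared approximation}\label{sec:parallel}

\subsection{Convergence without smoothness}

Let $\cF_t$ be the history of all chains before round $t$.

\begin{defn}[Proposal conditions]\label{def:prop}
There are constants $q_+<\infty$ and $q_M>0$ such that every $Q_t^{(i)}$ is at most $q_+$ on $\Theta\times\Theta$ and at least $q_M$ on $\Theta_M\times\Theta_M$, for each $M$. Moreover, $Q_t^{(i)}$ is $\cF_{\sigma(t)}$-measurable, for a nondecreasing integer sequence $0\le\sigma(t)\le t$ with $t-\sigma(t)\to\infty$.
\end{defn}

A fixed Gaussian random walk satisfies these conditions with $\sigma\equiv0$.

\begin{defn}[Refinement conditions]\label{def:ref}
One of the following holds.
\begin{enumerate}
\item[(A)] $\inf_t\beta_t>0$, the rule is pointwise, and Step 3 evaluates only $X$ or $Y$. Nothing more is assumed about $g$ or the weights.
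\item[(B)] $\sum_t\beta_t=\infty$, the algorithm is $\Lambda$-stable, and $g$ is bounded on bounded sets and continuous almost everywhere. Either rule may be used, and Step 3 is arbitrary.
\item[(C)] $\sum_t\beta_t=\infty$, the weights always satisfy $\sum_j|w_j|\le\Lambda$, and $g$ is bounded on bounded sets. The rule is pointwise, and Step 3 is omitted.
\end{enumerate}
\end{defn}

Chain $i$ is \emph{tight} if $\sup_t\P(|X_t^{(i)}|>M)\to0$ as $M\to\infty$.

\begin{thm}[Convergence for measurable targets]\label{thm:main}
Under Definitions~\ref{def:prop} and~\ref{def:ref}, $\|\cL(X_t^{(i)})-\pi\|_\TV\to0$ if and only if chain $i$ is tight. If all chains are tight, and in particular if $\Theta$ is bounded, then
\begin{equation}\label{eq:joint}
\lim_{t\to\infty}\big\|\cL(X_t^{(1)},\dots,X_t^{(n)})-\pi^{\otimes n}\big\|_\TV=0 .
\end{equation}
\end{thm}

With the conventions of Appendix~\ref{apx:code}, the setting of \cite[Theorem~1]{CDMPS} is a special case of both (A) and (B). Case (A) allows a target that is nowhere continuous, unbounded, and not bounded away from zero. Case (B) covers the space-filling rule. In case (C), each chain makes at most $2b_t$ evaluations in expectation by time $t$. The cost can therefore grow arbitrarily slowly even when $g$ has no regularity.

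\begin{remark}[Summable refinement]
The condition $\sum_t\beta_t=\infty$, singled out in \cite{CMPS,CDMPS}, cannot be weakened. Take $\Theta=[0,1]^d$, $Q\equiv1$, $N=1$, the pointwise rule, and no Step 3. Let $g=\log(1/|E|)\one_E$, where $E$ is a small ball avoiding $\cS_0$ and the initial states. The run agrees with the run for $g=0$ until a point of $E$ is evaluated. Hence $\P(X_t^{(i)}\in E)\le|E|(1+2n\sum_u\beta_u)$ for all $t$, whereas $\pi(E)\ge1/2$.
\end{remark}

On an unbounded domain, tightness can be enforced without a drift condition or geometric ergodicity. The price is exact evaluation outside a fixed ball, which may be as large as one likes.

\begin{cor}[Convergence with arbitrary tails]\label{cor:safe}
Assume Definition~\ref{def:prop} with a fixed proposal, and assume (A) or (B). Fix $M$ such that $g$ is bounded below on $\Theta_M$. Suppose that Step 3 evaluates both $X$ and $Y$ whenever $Y\in\Theta$ and one of them lies outside $\Theta_M$. Then \eqref{eq:joint} holds for every $n$.
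\end{cor}

\subsection{Rates and parallel speedup}

Call $g$ \emph{$(s,H)$-H\"older}, for $s,H>0$, if $|g|\le H$ and for each $y\in\Theta$ there is a polynomial $P_y$ of degree less than $s$ with $|g(z)-P_y(z)|\le H|z-y|^s$ on $\Theta$. Call weights $w_j$ on points $z_j$ \emph{admissible at $y$} if $\sum_j|w_j|\le\Lambda$ and $\sum_jw_jP(z_j)=P(y)$ for all polynomials $P$ of degree less than $s$. Well-poised quadratic fits are admissible with $s=3$.

When the fit at $y$ is not admissible, one can avoid an evaluation by \emph{widening} it. This means using admissible weights on the smallest ball about $y$ whose points of $\cS$ carry such weights, or the nearest value if there is no such ball. Bounded weights that reproduce polynomials are a standard device in scattered data approximation \cite{Wen}.

\begin{defn}[Conditions for rates]\label{def:rate}
Assume that:
\begin{enumerate}
\item $\Theta$ is a convex body and $g$ is $(s,H)$-H\"older.
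\item Definition~\ref{def:prop} holds with $\sigma(t)\le t/2$. Write $q_-$ for the lower bound on $\Theta\times\Theta$.
\item The sequence $\beta_t$ is nonincreasing. Either rule may be used, and Step 3 is arbitrary.
\item The value \eqref{eq:fit} is used only when its weights are admissible. Otherwise the chain evaluates $g(y)$ or widens the fit. If widening is used, then $\Lambda\ge\Lambda_0(\Theta,s)$, a constant fixed in the proof.
\end{enumerate}
\end{defn}

\begin{thm}[Rates with parallel chains]\label{thm:rate}
Under Definition~\ref{def:rate}, there are $C<\infty$ and $\rho<1$, depending only on $\Theta,N,s,H,\Lambda,q_-,q_+$, such that the following hold.
\begin{enumerate}
\item[(i)] For all $n$, $i$ and $t$,
\[
\|\cL(X_t^{(i)})-\pi\|_\TV\le C\big(\rho^t+m_t^{-s/d}\big).
\]
\item[(ii)] Suppose all chains use one fixed proposal. For Borel $\varphi$ with $|\varphi|\le1$, put
\[
\hat\pi(\varphi)=\frac1{nT}\sum_{i=1}^n\sum_{t<T}\varphi(X_t^{(i)}),\qquad
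\delta_T=\frac1T\sum_{t<T}m_t^{-s/d}.
\]
Then $\E(\hat\pi(\varphi)-\pi(\varphi))^2\le C\big((nT)^{-1}+\delta_T^2\big)$. If $T\to\infty$ and $\sqrt{nT}\,\delta_T\to0$, where $n$ may depend on $T$, then $\sqrt{nT}(\hat\pi(\varphi)-\pi(\varphi))$ converges in law to $\mathcal N(0,V_\varphi)$. Here $V_\varphi$ is the asymptotic variance for the exact chain.
\item[(iii)] The rate in (i) is attained. Take $\Theta=[0,1]^d$, $Q\equiv1$, the pointwise rule, widening, and no Step 3. There are $c,\beta_*>0$, depending only on $d,s,H,\Lambda$ and the size of $\cS_0$, with the following property. For every $n$, $i$ and $t\ge2$ with $\beta_{t-2}\le\beta_*$, some $(s,H)$-H\"older $g$ has $\|\cL(X_t^{(i)})-\pi\|_\TV\ge c\,m_t^{-s/d}$.
\end{enumerate}
\end{thm}

\begin{remark}[What sharing gains]
For $\beta_t\equiv\beta$, each chain has error at most $\epsilon$ after
\[
O\big(\log(1/\epsilon)+\epsilon^{-d/s}/(n\beta)\big)
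\]
rounds. Part (iii) with $n=1$ shows that, for $\beta\le\beta_*$, a chain that does not share needs order $\epsilon^{-d/s}/\beta$ rounds in the worst case. The speedup is thus linear in $n$ until the mixing term dominates.

For $n=1$ and $s>d/2$, take $\beta_t=\frac12(t+1)^{d/(2s)-1}$, with widening and no Step 3. Part (ii) gives mean squared error $O(1/T)$ from $O(T^{d/(2s)})$ expected evaluations. On convex bodies this improves the bound $O(T^{-1}\log^3T)$ of \cite{DMSP}.
\end{remark}

\subsection{Parallel chains do not always work}

In the setting of Theorem~\ref{thm:main}, sharing can cause harm only by destroying tightness. The next theorem shows that it can do so.

\begin{thm}[Sharing can destroy convergence]\label{thm:counter}
Fix $\beta\in(0,1)$ and $\lambda\ge2$. Consider the algorithm of \cite{CDMPS} in dimension one, with $\beta_t\equiv\beta$, quadratic interpolation on three points, the pointwise rule, the $\lambda$-poisedness check, and no cross validation. There are a closed set $\Theta\subset\R$, a target $\pi$, and a fixed proposal $q$ satisfying Definition~\ref{def:prop}, with $\pi$ and $q$ positive and locally constant and $q$ symmetric on $\Theta\times\Theta$, such that for all initial states and every $\cS_0$:
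\begin{enumerate}
\item[(i)] for $n=1$, the chain almost surely makes finitely many wrong decisions, and $\|\cL(X_t)-\pi\|_\TV\to0$;
\item[(ii)] for every $n\ge2$,
\[
\limsup_{t\to\infty}\frac1n\sum_{i=1}^n\|\cL(X_t^{(i)})-\pi\|_\TV\ge1-\frac1n .
\]
In particular, at most one of the chains converges to $\pi$.
\end{enumerate}
\end{thm}

The mechanism is a temporary error in the surrogate. While a chain sits in a rarely visited mode, its rejected proposals generate evaluations in a region of very low probability. The first of these make the fit there far too high, and later ones correct it before the chain leaves the mode. A single chain is therefore not misled. A second chain, sitting in the main mode, sees the fit while it is wrong, enters the region, and stays there for a long time.

\section{Proposals built from the approximation}\label{sec:proposal}

In \cite{CDMPS}, the proposal is recomputed after each refinement, and the analysis requires it to converge to the proposal of the true model. Definition~\ref{def:prop} suggests a simpler variant. Build the proposal from the older set $\cS_{\lfloor t/2\rfloor}$, use it for both directions in Step 4, and use the current set only for the two values of $g$.

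\begin{cor}[Convergence with approximated proposals]
Let $\Theta$ be bounded, and let $Q_t^{(i)}(x,\cdot)=\mathcal N(x+\mu(x),\Sigma(x))$, where the functions $\mu$ and $\Sigma$ are computed in any measurable way from $\cF_{\lfloor t/2\rfloor}$. Suppose they are clipped so that $|\mu|\le c$ and $c^{-1}I\preceq\Sigma\preceq cI$ for a constant $c$. Under Definition~\ref{def:ref}, \eqref{eq:joint} holds. Under items 1, 3 and 4 of Definition~\ref{def:rate}, Theorem~\ref{thm:rate}(i) holds.
\end{cor}

\begin{proof}
These Gaussian densities are bounded above and away from zero on $\Theta\times\Theta$, so Definition~\ref{def:prop} holds with $\sigma(t)=\lfloor t/2\rfloor$.
\end{proof}

This covers delayed versions of simplified manifold MALA \cite{GC}, with derivatives taken from the local fit, and of adaptive Metropolis \cite{HST}. The fitted derivatives need not converge, and their errors do not worsen the rate. A related way to simplify the analysis of adaptation is to adapt increasingly rarely \cite{CLR}.

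\section{Conclusions}

Under the conditions studied here, tightness decides whether parallel local approximation MCMC converges, and smoothness controls the rate. On a convex body, sharing gives a linear speedup. On an unbounded domain it can destroy convergence, and exact evaluation outside a large ball prevents this. Our counterexample uses a disconnected domain and a position-dependent proposal. We do not know whether the same failure can occur for a Gaussian random walk on $\R^d$.

\appendix

\section{Complete specification of the algorithm}\label{apx:code}

The initial states and the finite set $\cS_0$, which has at least $N$ points, are deterministic. All rules are measurable, and ties between neighbors are broken lexicographically. If $Y\notin\Theta$, refinements near $Y$ are skipped and $\alpha=\tilde\alpha=0$.

Given $\cF_t$, the proposals of round $t$ are independent. Coins and uniform variables are fresh and independent. Step 3 adds finitely many points. The set $\cS$ in Step 4 contains $\cS_t$ and the chain's own refinements, and is contained in $\cS_{t+1}$, the shared set at the end of the round. Step 3 and the choice of $\cS$ may depend on extra randomness and on anything in the current or earlier rounds, except the current round's uniform variables. Under the space-filling rule, chains choose and announce their Step 2 locations in order of index. The evaluations themselves can still be concurrent, since the rule uses only locations.

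For a fixed proposal, this framework contains Algorithm~3 of \cite{CDMPS} under conditions 3--6. Its refinement loop begins with the run of heads in Step 2, and the rest of the loop is Step 3. We take the proposal density to be bounded, as it is when it is jointly continuous on a compact space, and we stop testing a point once it has been evaluated. With cross validation turned off, Step 3 is then as follows: whenever the fit at $X$ or $Y$ fails the poisedness check, evaluate that point and run Step 2 again. This is the version used in Theorem~\ref{thm:counter}.

In case (B), the contributions of other chains can be regarded as part of Step 3. The statement of Theorem~\ref{thm:main} about one chain then also holds when the chains run at unrelated speeds.

\section{Proofs}\label{apx:proofs}

We omit the chain index when it is fixed, write $x_0=X_0$ and $R_t=R_{\cS_t}$, and let $v_d=|B(0,1)|$. A \emph{first-toss refinement} occurs when the first toss in Step 2 is a head and selects $Y$. It has probability $\beta_t/2$, independently of $\cF_t$ and the proposals. Likewise, the first two tosses select both $X$ and $Y$ with probability $\beta_t^2/2$.

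If $F$ counts how many of a finite sequence of adapted events occur, and $p_k$ are their conditional probabilities, then
\begin{equation}\label{eq:count}
\P\Big(F\le h,\ \sum_kp_k\ge\mu\Big)\le e^{h-\mu/2}.
\end{equation}
Indeed, $1-(1-e^{-1})p\le e^{-p/2}$ gives $\E\exp(-F+\sum_kp_k/2)\le1$.

\subsection{Preliminary estimates}

\begin{lem}[Holding times]\label{lem:hold}
Assume Definitions~\ref{def:prop} and~\ref{def:ref}, and let $|\Theta_M|>0$. There is $a:\Theta_M\to(0,1]$, with $1/a$ integrable, such that a chain at $X_t\in\Theta_M$ accepts with probability at least $a(X_t)$ given $\cF_t$. One can take $a=c/(1+\pi)$ in case (A), and $a$ constant otherwise. For Borel $E\subseteq\Theta_M$ and $0\le L\le t$,
\begin{equation}\label{eq:hold}
\P(X_t\in E,\ \text{no acceptance in the last $L$ rounds})
\le(1-a(x_0))^t\one_E(x_0)+q_+\int_E\frac{(1-a)^L}{a}.
\end{equation}
\end{lem}

\begin{proof}
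In case (A), both points are evaluated with probability at least $\beta_t^2/2$. The acceptance probability at $x$ is therefore at least
\[
\frac{\beta_t^2}{2}\,q_M\int_{\Theta_M}\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}dy
\ge\frac{\beta_t^2q_M}{2(1+\pi(x))}\int_{\Theta_M}\min\{1,\pi(y)\}\,dy .
\]
In the other cases, the neighbors of points of $\Theta_M$ lie in a fixed bounded set, since $\cS\supseteq\cS_0$. The values used on $\Theta_M$ are thus bounded by a constant $G_M$, and $a=q_Me^{-2G_M}|\Theta_M|$ works.

The first term in \eqref{eq:hold} covers the event that nothing has been accepted. The probability that a proposal in $E$ is accepted in round $t-1-k$ and followed by $k$ rejections is at most $q_+\int_E(1-a)^k$. Sum over $k\ge L$.
\end{proof}

Put $\Omega_M=\{x\in\Theta_M:|g(x)|\le M\}$. By \eqref{eq:hold} with $L=0$, a tight chain satisfies
\begin{equation}\label{eq:tight}
\lim_{M\to\infty}\sup_t\P(X_t\notin\Omega_M)=0 .
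\end{equation}

\begin{lem}[Convergence of exact kernels]\label{lem:exact}
For each $M$, $\|\delta_xK_1\cdots K_L-\pi\|_\TV\to0$ as $L\to\infty$. The convergence is uniform over $x\in\Omega_M$ and over all Metropolis--Hastings kernels $K_j$ with target $\pi$ whose proposals obey the bounds of Definition~\ref{def:prop}.
\end{lem}

\begin{proof}
We may assume $|\Omega_M|>0$. From $x\in\Omega_M$, accepted moves have density $\min\{Q(x,y),Q(y,x)\pi(y)/\pi(x)\}$. This is at most $q_+Ze^M\pi(y)$ and at least $q_Me^{-2M}\one_{\Omega_M}(y)$. Let $a_M>0$ be the integral of the lower bound. Since each kernel preserves $\pi$, decomposing by the first acceptance gives
\[
\mu_k:=\delta_xK_1\cdots K_k\le(1-a_M)^k\delta_x+(q_+Ze^M/a_M)\,\pi .
\]
Given $\epsilon>0$, choose $M'\ge M$ so that $\pi$ and every such $\mu_k$ put mass at most $\epsilon/2$ outside $\Omega_{M'}$. If $\|\mu_k-\pi\|_\TV\ge\epsilon$, the positive and negative parts of $\mu_k-\pi$ each put mass at least $\epsilon/2$ on $\Omega_{M'}$. Their images under $K_{k+1}$ then share a component of mass $a_{M'}\epsilon/2$, so the distance drops by at least that amount. The distance never increases, so it is below $\epsilon$ once $L>2/(a_{M'}\epsilon)$.
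\end{proof}

\begin{lem}[Covering a convex body]\label{lem:cover}
Let $\Theta$ be a convex body, and let all proposals be at least $q_->0$ on $\Theta\times\Theta$. For either rule and any Step 3,
\[
\P(R_t(y)>r)\le C\exp(-c\,m_tr^d)\qquad(y\in\Theta,\ r>0),
\]
where $c,C>0$ depend only on $\Theta,N,q_-$.
\end{lem}

\begin{proof}
Let $D$ be the diameter of $\Theta$. Contracting $\Theta$ toward $x\in\Theta$ shows that $|\Theta\cap B(x,r)|\ge(r/D)^d|\Theta|$ for $r\le D$. Call a first-toss refinement an \emph{$r$-hit} if its proposal $Y$ lies in $\Theta\cap B(y,r/4)$.

We claim that, for $r\le D$, at most $N'=N'(\Theta,N)$ $r$-hits occur while $R_\cS(y)\in(r/2,r]$. For the pointwise rule, $N$ hits give $R_\cS(y)\le r/4$, as proposals are almost surely distinct. For the space-filling rule, $R_\cS$ is $1$-Lipschitz, so $R_\cS(Y)\in(r/4,5r/4]$. Thus $B(Y,r/4)$ contains fewer than $N$ points of $\cS$. Fix $\kappa\le1/8$ with $0<Nv_d\kappa^d<|\Theta|/(8D)^d$. Comparing volumes, some point of $\Theta\cap B(Y,r/8)$ is at distance at least $\kappa r$ from $\cS$. So is the new point, which lies in $B(y,3r/2)$. There can be at most $(1+3/\kappa)^d$ such points, proving the claim.

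Put $r_k=D2^{-k}$ and fix $l\ge1$. Order the pairs $(u,i)$ with $u<t$ lexicographically, and give $(u,i)$ weight $\beta_u$. The total weight is $m_t-1$, and $\sum_{j\ge1}2^{-j/2}<3$. We can therefore cut the list into consecutive segments $k=0,\dots,l-1$, with segment $k$ of weight at least $\frac13m_t2^{-(l-k)/2}-2$. Initially $R_\cS(y)\le r_0$. If each segment $k$ contains more than $N'$ $r_k$-hits, the claim and induction give $R_t(y)\le r_l$.

The pair $(u,i)$ produces an $r_k$-hit with conditional probability at least $c_1\beta_ur_k^d$, where we take $c_1>0$ with $c_1D^d\le1$. Since $r_k^d\ge2^{l-k}r_l^d$, \eqref{eq:count} yields
\[
\P(R_t(y)>r_l)\le\sum_{j\ge1}\exp\big(N'+1-\tfrac16c_1m_tr_l^d\,2^{j/2}\big).
\]
This proves the bound at $r=r_l$ when $m_tr_l^d\ge1$, and it is trivial otherwise. For other $r<D$, round down to some $r_l$. For $r\ge D$ the probability is zero.
\end{proof}

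\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:safe}}

\begin{lem}[Wrong decisions become rare]\label{lem:wrong}
Under Definitions~\ref{def:prop} and~\ref{def:ref}, the probability that a tight chain makes a wrong decision in round $t$ tends to zero.
\end{lem}

\begin{proof}
We use the Lebesgue density theorem and the almost everywhere approximate continuity of measurable functions \cite[Section~1.7]{EG}. They state that, for almost every $y\in\Theta$, the set $\Theta$ has density one at $y$, and $\{z\in\Theta:|g(z)-g(y)|>\epsilon\}$ has density zero at $y$ for every $\epsilon>0$. Fix such a $y$ that is neither an initial state nor in $\cS_0$. Put $r_t=Jb_t^{-1/d}$ for a constant $J$.

\emph{1. The neighborhood radius.} Let $M>|y|+1$. For large $t$, $|\Theta\cap B(y,r_t)|\ge v_dJ^d/(2b_t)$. In a round $u<t$ with $|X_u|\le M$, the tight chain makes a first-toss refinement with its proposal in this set with conditional probability at least $\beta_uq_Mv_dJ^d/(4b_t)$. Apply Markov's inequality to $\sum_{u<t}\beta_u\one\{|X_u|>M\}$, and then \eqref{eq:count}. For the pointwise rule, this gives
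\begin{equation}\label{eq:radius}
\limsup_t\P(R_t(y)>r_t)\le2\sup_u\P(|X_u|>M)+\exp(N-q_Mv_dJ^d/16).
\end{equation}
The right side is small if we choose $M$ and then $J$ large. In particular, $R_t(y)\to0$ in probability. For the space-filling rule, this last conclusion follows from Lemma~\ref{lem:cover}.

\emph{2. The fit at a fixed point.} We show that $\tilde g_{\cS_t}(y)\to g(y)$ in probability in cases (A) and (C). Let $E\subseteq\Theta_M$ avoid $\cS_0$ and the initial states. The expected number of points of $\cS_t$ in $E$ is at most $Cb_t|E|$, with $C$ independent of $t$ and $E$. In case (A), this holds because each such point is one of $nt$ proposals and $t\le b_t/\inf_u\beta_u$. In case (C), a chain evaluates in round $u$ only if its first toss is a head, and its state or proposal lies in $E$ with probability at most $q_+(1+1/a)|E|$, by \eqref{eq:hold}.

Take $E=\{z\in\Theta\cap B(y,r_t):|g(z)-g(y)|>\epsilon\}$, which has measure $o(1/b_t)$. With \eqref{eq:radius}, we find that $\max_j|g(z_j)-g(y)|\to0$ in probability, where $z_j$ are the neighbors of $y$ in $\cS_t$.

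It remains to show that $\sum_j|w_j|$ is bounded in probability, which is assumed in case (C). In case (A), let $V_\Lambda$ be the subset of $B(0,1)^N$ on which $\sum_j|w_j|>\Lambda$. The weights are finite, so $|V_\Lambda|\to0$ as $\Lambda\to\infty$. By successive conditioning, any $N$ distinct proposals have joint density at most $q_+^N$ on $\Theta^N$. The expected number of ordered $N$-tuples of proposals before round $t$ with $((z_j-y)/r_t)_j\in V_\Lambda$ is therefore at most
\[
(ntq_+r_t^d)^N|V_\Lambda|\le\big(nq_+J^d/\inf_u\beta_u\big)^N|V_\Lambda| .
\]
This counts all tuples, whichever proposals were selected for evaluation. Scale invariance of the weights and \eqref{eq:radius} now give the required bound.

\emph{3. The fit at a recent proposal.} Fix $L$ and $M$. On $\{Y_u\in\Theta_M\}$, let $\Delta_u$ be the largest error in a value that the chain uses for the point $Y_u$ in rounds $u,\dots,u+L$. Otherwise put $\Delta_u=0$. We claim that $\Delta_u\to0$ in probability. Given $\cF_u$, the density of $Y_u$ on $\Theta_M$ is at most $q_+$. By dominated convergence, the conclusions of parts 1 and 2 hold with $(u,Y_u)$ in place of $(t,y)$, on $\{Y_u\in\Theta_M\}$.

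In case (B), $R_u(Y_u)<r$ implies $\Delta_u\le\Lambda\omega_r(Y_u)$, where $\omega_r(y)=\sup\{|g(z)-g(y)|:z\in\Theta,\ |z-y|<r\}$. Since $\omega_r\to0$ almost everywhere as $r\to0$, the claim follows.

In cases (A) and (C), every point added in these rounds is a state at time $u$ or a proposal from these rounds. The probability that one of them, other than $Y_u$ itself, lies within distance $r$ of $Y_u\in\Theta_M$ is at most $n(L+2)q_+v_dr^d$. If none does and $R_u(Y_u)<r$, then each value used for $Y_u$ is $\tilde g_{\cS_u}(Y_u)$ or $g(Y_u)$. Let $u\to\infty$ and then $r\to0$.

\emph{4. The decision.} By tightness and \eqref{eq:hold}, we can choose $M$ and then $L$ so that, for large $t$ and with probability as close to one as desired, $X_t=Y_u\in\Theta_M$ for some $u\in[t-L,t)$. By part 3, the error at $X_t$ tends to zero in probability. So does the error at $Y_t$ on $\{Y_t\in\Theta_M\}$, for every $M$. The map $v\mapsto\min\{1,e^v\}$ is $1$-Lipschitz, so
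\begin{equation}\label{eq:lip}
|\tilde\alpha-\alpha|\le|\tilde g_\cS(X)-g(X)|+|\tilde g_\cS(Y)-g(Y)| .
\end{equation}
Hence the probability of a wrong decision with $Y_t\in\Theta_M$ tends to zero. A wrong decision with $Y_t\in\Theta\setminus\Theta_M$ requires $|X_{t+1}|>M$ or $U\le\alpha$. Given $\cF_t$, the latter possibility has probability at most $q_+\pi(\Theta\setminus\Theta_M)/\pi(X_t)$. By \eqref{eq:tight}, both probabilities tend to zero as $M\to\infty$, uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convergence implies tightness. Conversely, let $\mathbf X_u$ be the vector of states of any set of $k$ tight chains. Let $\mathbf X'_{u+1}$ result from round $u$ with the same proposals and uniforms, but with $\alpha$ in place of $\tilde\alpha$. Given $\cF_u$, its law is $\mathbf K_u(\mathbf X_u,\cdot)$, where $\mathbf K_u$ is the product of the exact kernels with proposals $Q_u^{(i)}$.

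Let $\varphi:\Theta^k\to[0,1]$ be Borel, let $\sigma(t)\le v\le t$, and put $\varphi_u=\mathbf K_u\cdots\mathbf K_{t-1}\varphi$ for $v\le u\le t$. These functions are $\cF_v$-measurable, so $\E\varphi_u(\mathbf X_u)=\E\varphi_{u+1}(\mathbf X'_{u+1})$. Writing $\operatorname{osc}=\sup-\inf$ and telescoping,
\begin{equation}\label{eq:tele}
|\E\varphi(\mathbf X_t)-\E\varphi_v(\mathbf X_v)|
\le\sum_{u=v}^{t-1}\E\big[\operatorname{osc}(\varphi_{u+1})\,\one\{\mathbf X_{u+1}\ne\mathbf X'_{u+1}\}\big].
\end{equation}
For fixed $L$ and large $t$, we may take $v=t-L$. The right side then tends to zero by Lemma~\ref{lem:wrong}, uniformly in $\varphi$. By \eqref{eq:tight} and Lemma~\ref{lem:exact}, applied to each coordinate, $|\E\varphi_{t-L}(\mathbf X_{t-L})-\pi^{\otimes k}(\varphi)|\to0$ as $L\to\infty$, uniformly in $t\ge L$ and $\varphi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
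Write $\cL(X_t)=p_t\delta_{x_0}+\nu_t$, where $p_t$ is the probability of no acceptance before time $t$. Lemma~\ref{lem:hold} gives $\sum_tp_t<\infty$. Since $\pi$ is bounded below on $\Theta_M$, it also gives $\nu_t\le C_0\pi$ on $\Theta_M$ for a constant $C_0$. Every decision involving a point outside $\Theta_M$ is exact. With $K$ the exact kernel, it follows that
\[
\nu_{t+1}\le\nu_tK+\frac{p_tq_+}{\pi(x_0)}\,\pi\qquad\text{on }\Theta\setminus\Theta_M .
\]
As $\nu_0=0$ and $\pi K=\pi$, induction gives $\nu_t\le\big(C_0+q_+\pi(x_0)^{-1}\sum_{u<t}p_u\big)\pi$ on $\Theta$. Each chain is thus tight, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{The error of the fit.}
Let $D$ be the diameter of $\Theta$, and let $R^*_\cS(y)$ be the radius of the widened fit, or $D$ if no admissible weights exist. Fix points $\xi_1,\dots,\xi_J\in\Theta$ at which interpolation by polynomials of degree less than $s$ is uniquely solvable. By continuity, there are $\eta>0$ and $\Lambda_0<\infty$ such that this remains true after moving each point by at most $\eta$, with the absolute values of the Lagrange polynomials summing to at most $\Lambda_0$ on $\Theta$. This defines $\Lambda_0$.

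Let $0<\tau\le1$. The points $y+\tau(\xi_j-y)$ belong to $\Theta$. If $\cS$ has a point within $\tau\eta$ of each, then affine invariance of interpolation gives $R^*_\cS(y)\le\tau(D+\eta)$. By a union bound, $R^*_{\cS_t}(y)$ therefore obeys a tail bound of the form in Lemma~\ref{lem:cover}. Put $\bar R_t=\max\{R_t,R^*_{\cS_t}\}$ if widening is used, and $\bar R_t=R_t$ otherwise. Integrating the tail gives
\begin{equation}\label{eq:moment}
\sup_{y\in\Theta}\E\bar R_t(y)^{2s}\le Cm_t^{-2s/d}.
\end{equation}
Admissible weights on a ball of radius $r$ reproduce $P_y(y)=g(y)$, so they give an error of at most $\Lambda Hr^s$. The fallback to the nearest value has error at most $2H$ and occurs only when $R^*_\cS(y)=D$. Adding points increases neither radius. Hence every value used at $y$ in round $t$ has error at most $C\bar R_t(y)^s$.

All values used are bounded by $\Lambda H$. Each round therefore accepts with conditional probability at least $a=\min\{1/2,\,q_-e^{-2\Lambda H}|\Theta|\}$. Decomposing by the last acceptance, and using $\bar R_t\le\bar R_u$ for $u\le t$, gives
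\[
\E\bar R_t(X_t)^{2s}\le D^{2s}(1-a)^t+q_+\sum_{u<t}(1-a)^{t-1-u}\int_\Theta\E\bar R_u(y)^{2s}\,dy .
\]
Also $\E[\bar R_t(Y_t)^{2s};Y_t\in\Theta]\le q_+\int_\Theta\E\bar R_t(y)^{2s}dy$. Let $e_t=|\tilde\alpha-\alpha|$ in round $t$, and let $\rho_1=\sqrt{1-a}$. By \eqref{eq:lip}, \eqref{eq:moment} and $m_0=1$,
\begin{equation}\label{eq:et}
\|e_t\|_{L^2}\le C\sum_{u\le t}\rho_1^{\,t-u}m_u^{-s/d}.
\end{equation}

\paragraph{Part (i).}
Each exact kernel dominates $a$ times the uniform law on $\Theta$, so it contracts oscillations by the factor $1-a$. Apply \eqref{eq:tele} to one chain with $v=\sigma(t)$. Using $\pi(\varphi_v)=\pi(\varphi)$ and \eqref{eq:et},
\[
\|\cL(X_t)-\pi\|_\TV\le(1-a)^{t/2}+\sum_{u<t}(1-a)^{t-1-u}\,\E e_u
\le\rho_1^t+C\sum_{u<t}(t-u)\rho_1^{\,t-u}m_u^{-s/d}.
\]
The terms with $u<t/2$ sum to at most $C\rho^t$ for some $\rho\in(\rho_1,1)$. For the others, $m_u\ge m_t/2$ because $\beta_t$ is nonincreasing. This proves (i).

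\paragraph{Part (ii).}
The function $\psi=\sum_{k\ge0}K^k(\varphi-\pi(\varphi))$ satisfies $|\psi|\le2/a$ and $\psi-K\psi=\varphi-\pi(\varphi)$. With $X'_{t+1}$ as in the proof of Theorem~\ref{thm:main},
\[
\varphi(X_t)-\pi(\varphi)=[\psi(X'_{t+1})-K\psi(X_t)]+[\psi(X_{t+1})-\psi(X'_{t+1})]+[\psi(X_t)-\psi(X_{t+1})].
\]
Sum over $t<T$ and all chains. Let $\mathcal M$ be the sum of the first brackets, and let $F$ be the number of wrong decisions. Then
\[
|nT(\hat\pi(\varphi)-\pi(\varphi))-\mathcal M|\le C(F+n).
\]
Given everything before the uniforms of round $t$, the wrong decisions in that round are independent with probabilities $e_t^{(i)}$. Hence $\E(F-\sum e_t^{(i)})^2\le\E\sum e_t^{(i)}$. By \eqref{eq:et}, $\|\sum e_t^{(i)}\|_{L^2}\le CnT\delta_T$. Since $T\delta_T\ge1$, we get $\|F+n\|_{L^2}\le CnT\delta_T$.

In lexicographic order of $(t,i)$, the terms of $\mathcal M$ are bounded martingale differences. So $\E\mathcal M^2\le CnT$, which gives the mean squared error bound. Their conditional variances are $V(X_t^{(i)})$, where $V=K(\psi^2)-(K\psi)^2$. When $\delta_T\to0$, the bound just proved, applied to $V$, shows that the average conditional variance tends in probability to $\pi(V)=V_\varphi$. A martingale array whose increments tend to zero uniformly, and whose summed conditional variances tend in probability to a constant, is asymptotically normal with that variance \cite[Chapter~3]{HH}. Apply this to $\mathcal M/\sqrt{nT}$. The remainder vanishes when $\sqrt{nT}\,\delta_T\to0$.

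\paragraph{Part (iii).}
We use bumps with random signs, a device going back to Bakhvalov \cite{Bak}. Divide $\Theta$ into $k^d$ equal cubes, where $k=\lceil(Jm_t)^{1/d}\rceil$ and $J\ge1$ is a constant. Fix a smooth $\chi$ supported inside the unit cube, with $|\chi|\le1$, $\int\chi=0$ and $\int\chi^2=v>0$. Let $\varphi$ be a rescaled copy of $\pm\chi$ on each small cube, with independent fair signs. Put $g=h\varphi$ with $h=c_0k^{-s}$.

Derivatives of $\varphi$ of order $j$ are $O(k^j)$. By Taylor's theorem, $g$ is $(s,H)$-H\"older for a sufficiently small $c_0\le1/3$. For every choice of signs,
\[
\pi(\varphi)=\frac{\int\varphi\,(e^{h\varphi}-1)}{\int e^{h\varphi}}\ge hve^{-2h}\ge hv/2 .
\]

We now bound $\E\varphi(X_t)$, averaging also over the signs. Call a point \emph{exposed} if its cube meets $\cS_t$. Given the record of the first $t$ rounds, including all evaluated values, the signs of the cubes that do not meet $\cS_t$ are still fair. Every decision has $1-\tilde\alpha\le2\Lambda h$, and $\cS_t$ is determined before the uniforms of round $t-1$. Since $\E\varphi(Y_{t-1})=0$ and
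\[
\varphi(X_t)=\varphi(Y_{t-1})+\big(\varphi(X_{t-1})-\varphi(Y_{t-1})\big)\one\{\text{round $t-1$ rejects}\},
\]
we have $|\E\varphi(X_t)|\le2\Lambda h\,[\P(X_{t-1}\text{ exposed})+\P(Y_{t-1}\text{ exposed})]$. Moreover, $X_{t-1}=Y_{t-2}$ except with probability $2\Lambda h$.

Let $Y$ be $Y_{t-2}$ or $Y_{t-1}$, and let $N_0$ be the size of $\cS_0$. There are three ways for $Y$ to be exposed.
\begin{itemize}
\item It is itself evaluated. This has probability at most $2\beta_*$.
\item Its cube meets $\cS_{t-2}$. This has probability at most $(N_0+2nb_{t-2})k^{-d}$.
\item Its cube contains another point added in round $u\in\{t-2,t-1\}$. Chain $j$ adds points in round $u$ with probability at most $\beta_u$, and they are among $X_{t-2}^{(j)},Y_{t-2}^{(j)},Y_{t-1}^{(j)}$. The proposals are independent uniforms, independent of the coins. So this has probability at most $3n(\beta_{t-2}+\beta_{t-1})k^{-d}$.
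\end{itemize}
Altogether,
\[
|\E\varphi(X_t)|\le2\Lambda h\big[2\Lambda c_0+4\beta_*+2(N_0+3)/J\big]\le hv/4
\]
for small $c_0,\beta_*$ and large $J$. Some fixed choice of signs then has $\pi(\varphi)-\E\varphi(X_t)\ge hv/4$. Its total variation error is at least $hv/8\ge c\,m_t^{-s/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

\paragraph{The target.}
The set $\Theta$ is a union of disjoint compact intervals, called \emph{cells}, on each of which $g$ is constant. A \emph{block} is a translate of $\{-2,0,1,2\}+[0,\eta]$. Its cell at $0$ is the \emph{landing cell}, and the other three are \emph{side cells}.

The Lagrange polynomials for the nodes $-2,1,2$ are $(x-1)(x-2)/12$, $(4-x^2)/3$ and $(x+2)(x-1)/4$. They are bounded by $4/3$ on $[-2,2]$, and the last equals $-1/2$ at zero. By continuity, we can fix $\eta\in(0,1/4)$ with the following property. For any $y$ in the landing cell, a triple with one point in each side cell passes the poisedness check at $y$, and the weight of its rightmost point is at most $-1/3$.

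Level $0$ is the cell $I=[0,1]$, where $g=0$. Level $j\ge1$ has an integer parameter $\ell=\ell_j\ge2^j$. With $G=8\log\ell$, it consists of:
\begin{itemize}
\item a cell $A_j$ of length $e^{-(12\lambda+2)G}/\ell$, on which $g=(12\lambda+2)G$;
\item a \emph{trap} $T_j$ of $\ell^7$ blocks placed with period $10$, where $g=-4G$ on the rightmost cell of each block and $g=-G$ on the other three.
\end{itemize}
The integral of $e^g$ is $1/\ell$ on $A_j$ and at most $1/\ell$ on $T_j$. Hence $1\le Z<\infty$ and $\pi(T_j)\to0$. Place the \emph{groups} $I,A_1,T_1,A_2,T_2,\dots$ from left to right. Make the gap before each group at least $5\lambda$ times both its own diameter and the diameter of the union of the earlier groups.

A fit passes the check only if $y$ and its three neighbors lie in one group. Suppose they do not, and consider the last group that they meet. The radius $R=R_\cS(y)$ is at least the gap before that group. Two of the neighbors are both in that group or both before it, so they are within $R/(5\lambda)$ of each other. Some Lagrange polynomial $P$ then has $|P'|\ge5\lambda/R$ between them. The Markov brothers' inequality for quadratics on an interval of length $2R$ states that $\sup|P'|\le(4/R)\sup|P|$. Thus $\sup|P|>\lambda$, and the check fails. Consequently:
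\begin{enumerate}
\item[(F1)] Values used on $I$ and on each $A_j$ are exact.
\item[(F2)] Values used in a cell containing three points of $\cS$ are exact. So are values used in landing cells of $T_j$ while $\cS$ has no point in a side cell of $T_j$.
\item[(F3)] Values used on $T_j$ are at most $12\lambda G$. With a symmetric proposal, a move from $A_j$ to $T_j$ thus has $\alpha,\tilde\alpha\le e^{-2G}=\ell^{-16}$.
\item[(F4)] Suppose $\cS$ has exactly one point in each side cell of a block and none in its landing cell. Then the fit in the landing cell passes the check and is at least $-G+3G/3=0$. With a symmetric proposal, a move there from $I$ has $\tilde\alpha=1$, although $\alpha=\ell^{-8}$.
\end{enumerate}

\paragraph{The proposal.}
The level of a pair $(x,y)$, or of a proposal from $x$ to $y$, is the larger of their levels. Put $q=1/2$ on $I\times I$. On pairs of level $j\ge1$, with an even integer $W=W_j$ and $\epsilon_j>0$, define $q$ symmetrically by
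\[
q=\begin{cases}
\ell^{-3}/(W|A_j|)&\text{between $I$ and $A_j$},\\
\ell^{-6}/(\eta W)&\text{between $I$ and the landing cells of $T_j$},\\
1/(\eta W)&\text{between $A_j$ and $T_j$},\\
\epsilon_j&\text{on all other pairs, called \emph{background} pairs}.
\end{cases}
\]
This gives the following probabilities per round, apart from background proposals and other levels.
\begin{itemize}
\item From $I$, a chain moves to $A_j$ with probability $\ell^{-3}/W$, and proposes each landing cell with probability $\ell^{-6}/W$.
\item From $A_j$, it moves to $I$ with probability $\ell^{-2}/W$, and proposes each cell of $T_j$ with probability $1/W$.
\item From a landing cell, it proposes $I$ or $A_j$ with probability at most $2\ell^{-6}/(\eta W)$.
\end{itemize}

Put $t_0=1$ and $t_j=2\ell^4W$. The parameters are chosen level by level, with $\ell_j$ first, as specified after Lemma~\ref{lem:level}. We then take $W_j\ge8j$ large and $\epsilon_j$ small, so that $t_j>t_{j-1}$, $q\le1$, and, from every state,
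\begin{equation}\label{eq:small}
\P(\text{level-$j$ proposal})\le\frac{2^{-j-1}}{j\,t_{j-1}},\qquad
\P(\text{level-$j$ background proposal})\le\frac{2^{-j-1}}{j\,t_j}.
\end{equation}
Then $\int_\Theta q(x,y)\,dy\le1$. The remaining mass is spread over $[-2,-1]$, which lies outside $\Theta$. Definition~\ref{def:prop} holds because a bounded set meets finitely many cells.

The \emph{$j$-reduced process} is the algorithm in which level-$j$ background proposals, and all proposals of level above $j$, are replaced by proposals outside $\Theta$. It depends only on levels $0,\dots,j$.

\begin{lem}[One level]\label{lem:level}
Fix the levels below $j$ and $n\le j$. Start the $j$-reduced process with all states and all of $\cS_0$ below level $j$. The following hold with probability tending to one as $\ell\to\infty$, uniformly in the permitted $W$, the initial data, and the timing of sharing within rounds.
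\begin{enumerate}
\item[(a)] If $n=1$, then before time $t_j$ the chain moves from $I$ to $A_j$ and makes no wrong decision on a level-$j$ pair. At time $t_j$, each cell of $T_j$ contains three evaluated points.
\item[(b)] If $n\ge2$, then at least $n-1$ chains are in $T_j$ at time $t_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Call an event \emph{likely} if its probability tends to one in the stated sense. A chain below level $j$ is in $I$ after the next round with conditional probability at least some $\kappa>0$, depending only on $\beta$ and the lower levels. Indeed, it may propose $I$, evaluate both points, and accept.

\emph{1. The first entrance.} By first moment bounds, it is likely that before time $t_j$:
\begin{itemize}
\item at most $\ell^6$ proposals go from $I$ to $T_j$, their mean number being at most $2n\ell^5$;
\item none of them has $U\le\ell^{-8}$, the mean number being at most $2n\ell^{-3}$;
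\item no two chains propose $A_j$ from $I$ in the same round, the mean number of such rounds being at most $2n^2\ell^{-2}$.
\end{itemize}
Let $\zeta$ be the first time that a chain is at level $j$. In any two rounds starting before $\zeta$, this level is reached with conditional probability at least $\kappa\ell^{-3}/W$. So $\P(\zeta>\ell^4W)\le e^{-\kappa\ell/2}$. Before $\zeta$, no side cell of $T_j$ is proposed, so all level-$j$ decisions are correct by (F1) and (F2). It is therefore likely that $\zeta\le\ell^4W$, that exactly one chain is at level $j$ at time $\zeta$, and that this chain is in $A_j$. Call it the \emph{scout}.

\emph{2. The scout's visit.} While the scout stays in $A_j$, its proposals, coins and uniforms form an i.i.d.\ sequence independent of $\cF_\zeta$. Extend this sequence independently if it leaves. Among the first $\ell W$ terms, it is likely that:
\begin{itemize}
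\item none gives a move to $I$, the mean number being $1/\ell$;
\item none proposes $T_j$ with $U\le\ell^{-16}$, the mean number being $4\ell^{-8}$;
\item each cell of $T_j$ receives three first-toss refinements, which by \eqref{eq:count} fails with probability at most $4\ell^7e^{2-\beta\ell/4}$.
\end{itemize}
By (F1) and (F3), the scout then stays in $A_j$ for $\ell W$ rounds and makes no wrong decision. From time $\zeta+\ell W\le t_j$ onward, all values used on $T_j$ are exact by (F2). This proves (a).

\emph{3. The temporary error.} Call a block \emph{armed} if exactly three of the first $2W$ terms of the scout's sequence propose a point in it, one in each side cell, and all three are first-toss refinements among the first $W$ terms. A given block is armed with probability
\[
W(W-1)(W-2)\Big(\frac{\beta}{2W}\Big)^3\Big(1-\frac4W\Big)^{2W-3}\ge p,
\]
where $p>0$ depends only on $\beta$, since $W\ge8$. Let $F$ be the number of armed blocks, and let $F_k$ be its value after resampling term $k$. Then $|F-F_k|\le2$. Also $F=F_k$ unless the old or new proposal is in $T_j$, which has probability at most $8\ell^7/W$. The Efron--Stein inequality gives
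\[
\operatorname{Var}F\le\tfrac12\sum_{k\le2W}\E(F-F_k)^2\le32\ell^7 .
\]
By Chebyshev's inequality, $F\ge p\ell^7/2$ is likely. It is also likely that no other chain proposes $A_j$ in the $2W$ rounds starting at $\zeta$, as the mean number of such proposals is at most $2n(\ell^{-3}+\ell^{-6}/\eta)$.

Call a block of $T_j$ \emph{live} at time $t$ if $\cS_t$ satisfies the hypothesis of (F4) there and no chain is in the block. On the likely events above, an armed block that is not proposed from $I$ before $t_j$ is live throughout $[\zeta+W,\zeta+2W]$. For large $\ell$, the number of live blocks throughout this window is then at least
\begin{equation}\label{eq:live}
p\ell^7/4+n .
\end{equation}

\emph{4. The other chains.} Suppose that at time $t$ chain $i$ is below level $j$ and the number of live blocks is at least \eqref{eq:live}. A block stays live unless a chain proposes a point in it, so at least $p\ell^7/4$ blocks are live at time $t+1$. With conditional probability at least $\kappa$, chain $i$ is then in $I$. It next proposes the landing cell of a live block with probability at least $p\ell/(4W)$.

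Given this, no other chain proposes that block in the same round with probability at least $1-4n/W\ge1/2$. With further probability $(1-\beta)^2$, chain $i$ tosses a tail at the start of Step 2, and again if the check at its current state makes it repeat that step. It then leaves the proposal unevaluated and accepts it, by (F4). Thus it reaches level $j$ within two rounds with conditional probability at least $c\ell/W$, where $c=\kappa p(1-\beta)^2/8$.

Apply this to the $W/2$ consecutive pairs of rounds in the window. The probability that chain $i$ stays below level $j$ throughout, while the number of live blocks stays at least \eqref{eq:live}, is at most $e^{-c\ell/2}$. It is therefore likely that every chain other than the scout reaches level $j$ by time $\zeta+2W$, necessarily in a landing cell. Each of them leaves that cell before $t_j$ with probability at most $2t_j\ell^{-6}/(\eta W)=4\ell^{-2}/\eta$. This proves (b).
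\end{proof}

\paragraph{Completion of the proof.}
Choose $\ell_j\ge2^j$ so that the conclusion of Lemma~\ref{lem:level} has probability at least $1-2^{-j}$ for every $n\le j$. Fix $n$ and the initial data. For all large $j$, we have $n\le j$ and the initial data lie below level $j$. By \eqref{eq:small}, the true and $j$-reduced processes can be coupled to agree until time $t_j$, except with probability at most
\[
2^{-j-1}+\sum_{k>j}2^{-k-1}=2^{-j}.
\]
So, with probability at least $1-2^{1-j}$, the true process satisfies the conclusion of the lemma and makes no proposal of level above $j$ before $t_j$. Call this event $\mathcal E_j$.

For $n\ge2$, we obtain $\sum_i\P(X_{t_j}^{(i)}\in T_j)\ge(n-1)(1-2^{1-j})$. Since $\pi(T_j)\to0$, part (ii) follows.

For $n=1$, the Borel--Cantelli lemma gives an almost surely finite $J$ such that $\mathcal E_j$ holds for all $j\ge J$. In particular, the chain visits $I$ infinitely often. Each visit has a fixed positive probability of evaluating a new point in any given cell. By the conditional Borel--Cantelli lemma, every cell eventually contains three evaluated points.

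Consider a large $t$, and let $j>J$ satisfy $t_{j-1}\le t<t_j$. Each cell of $T_k$ then has three evaluated points for every $k<j$. This follows from $\mathcal E_k$ when $k\ge J$, and from the previous paragraph for the finitely many $k<J$. By (F1) and (F2), a decision in round $t$ on a pair of level below $j$ is correct. By $\mathcal E_j$, a decision on a pair of level $j$ is correct, and no higher level is proposed. Hence there are almost surely finitely many wrong decisions.

Finally, start an exact chain with kernel $K$ from $X_u$, using the same proposals and uniforms until the first wrong decision. For $t\ge u$,
\[
\|\cL(X_t)-\pi\|_\TV\le\P(\text{a wrong decision in some round}\ge u)+\|\cL(X_u)K^{t-u}-\pi\|_\TV .
\]
The last term tends to zero as $t\to\infty$, by Lemma~\ref{lem:exact} and dominated convergence. Letting $u\to\infty$ proves (i). \qed

\begin{thebibliography}{99}

\bibitem{AM} C.~Andrieu and \'E.~Moulines, \emph{On the ergodicity properties of some adaptive MCMC algorithms}, Ann. Appl. Probab., 16 (2006), pp.~1462--1505.

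\bibitem{Bak} N.~S. Bakhvalov, \emph{On the approximate calculation of multiple integrals}, J. Complexity, 31 (2015), pp.~502--516. Translation of the 1959 original.

\bibitem{CLR} C.~Chimisov, K.~{\L}atuszy\'nski, and G.~O. Roberts, \emph{Air Markov chain Monte Carlo}, arXiv:1801.09309, 2018.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente, \emph{Introduction to Derivative-Free Optimization}, SIAM, 2009.

\bibitem{CDMPS} P.~R. Conrad, A.~D. Davis, Y.~M. Marzouk, N.~S. Pillai, and A.~Smith, \emph{Parallel local approximation MCMC for expensive models}, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp.~339--373. arXiv:1607.02788.

\bibitem{CMPS} P.~R. Conrad, Y.~M. Marzouk, N.~S. Pillai, and A.~Smith, \emph{Accelerating asymptotically exact MCMC for computationally intensive models via local approximations}, J. Amer. Statist. Assoc., 111 (2016), pp.~1591--1607.

\bibitem{DS} S.~Dasgupta and G.~So, \emph{Online consistency of the nearest neighbor rule}, in Advances in Neural Information Processing Systems, 2024. arXiv:2410.23644.

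\bibitem{DMSP} A.~D. Davis, Y.~Marzouk, A.~Smith, and N.~Pillai, \emph{Rate-optimal refinement strategies for local approximation MCMC}, Stat. Comput., 32 (2022). arXiv:2006.00032.

\bibitem{Dev} L.~Devroye, \emph{On the inequality of Cover and Hart in nearest neighbor discrimination}, IEEE Trans. Pattern Anal. Mach. Intell., 3 (1981), pp.~75--78.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{GC} M.~Girolami and B.~Calderhead, \emph{Riemann manifold Langevin and Hamiltonian Monte Carlo methods}, J. R. Stat. Soc. Ser. B, 73 (2011), pp.~123--214.

\bibitem{HST} H.~Haario, E.~Saksman, and J.~Tamminen, \emph{An adaptive Metropolis algorithm}, Bernoulli, 7 (2001), pp.~223--242.

\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{Mit} A.~Yu. Mitrophanov, \emph{Sensitivity and convergence of uniformly ergodic Markov chains}, J. Appl. Probab., 42 (2005), pp.~1003--1014.

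\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal, \emph{Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms}, J. Appl. Probab., 44 (2007), pp.~458--475.

\bibitem{Stone} C.~J. Stone, \emph{Consistent nonparametric regression}, Ann. Statist., 5 (1977), pp.~595--620.

\bibitem{Wen} H.~Wendland, \emph{Local polynomial reproduction and moving least squares approximation}, IMA J. Numer. Anal., 21 (2001), pp.~285--300.

\end{thebibliography}

\end{document}
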